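# An NEXP-hard gap between the approximate strong KKT condition and continuous descent directions

Claude

*Autonomous unpublished manuscript*

**Abstract** For an unconstrained smooth multiobjective problem, the approximate strong KKT (ASKKT) condition of Feng and Li fails at a point exactly when a bounded field of uniformly Pareto-improving directions exists around it. Standard descent methods use continuous fields. We call a point a stall point if no continuous descent field improves there, and we prove that recognizing stall points is NEXP-hard. This holds for one linear and one cubic objective, on instances with no ASKKT point. It also holds for an unrestricted number of quadratic objectives, at a non-ASKKT point satisfying cone-continuity regularity. Stall points in $\mathbb R^n$ are characterized by $3n+1$ nested limits of ASKKT type, and order $\sqrt n$ of these limits can be necessary. As a by-product, deciding whether a linear system with coefficients affine in real parameters has a continuous solution is coNEXP-hard.

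**Keywords** Multiobjective optimization · Approximate strong KKT condition · Descent directions · Continuous selections · Computational complexity

**Mathematics Subject Classification** 90C29 · 90C46 · 68Q17 · 54C65

## 1 Introduction

An optimality condition is most useful to an algorithm when its failure provides a direction in which to move. In multiobjective optimization, the weak Karush–Kuhn–Tucker (KKT) condition has this property. The steepest descent direction of Fliege and Svaiter (2000) is continuous, increases no objective to first order, and vanishes exactly at the weak KKT points. Continuity is the property that carries stationarity over to accumulation points.

Weak KKT points may be inefficient because some objectives receive zero weight. Building on the sequential conditions of Andreani et al. (2011) and Giorgi et al. (2016), Feng and Li (2018) introduced the ASKKT condition, in which every weight is at least one. They proved that it holds at all local efficient points. They also proved that it implies the strong KKT (SKKT) condition under cone-continuity regularity (CCR), an analogue of the property of Andreani et al. (2016). Maurya and Mishra (2022) studied a complementary version. Feng and Li proposed ASKKT as a basis for algorithms, which raises a question. Is there a continuous descent direction that improves at every non-ASKKT point, and if not, what is the best that such a direction can do?

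The question belongs to the theory of continuous solutions of linear systems with variable coefficients; see Brenner (2006), Fefferman and Kollár (2013), and Fefferman and Luli (2021). It is known there that bounded solvability does not imply continuous solvability, and that the latter is decidable for polynomial coefficients. We know of no earlier superpolynomial lower bound for deciding it. The EXPSPACE lower bound of Mayr and Meyer (1982) concerns polynomial solutions. In optimization, testing local minimality of a quartic is NP-hard (Murty and Kabadi 1987; see also Ahmadi and Zhang 2022), but can be done in polynomial space. The lower bounds of Sampaio (2025) count the oracle calls needed to reach approximate weak KKT points.

In this paper, we call a point a *stall point* if no continuous descent direction improves there. Every ASKKT point is a stall point, but the converse fails. Our main result (Theorem 6.1) is that recognizing stall points is NEXP-hard, even for two unconstrained objectives of degree at most three that have no ASKKT point. Hence no polynomial-time test exists, and this conclusion needs no complexity assumption. With many quadratic objectives, the result persists when the CCR holds at the point.

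Section 2 fixes the notation. Section 3 compares bounded and continuous descent fields, and Sect. 4 characterizes stall points by an iterated sequential condition. Section 5 proves the lower bound for linear systems, and Sect. 6 transfers it to multiobjective problems.

## 2 Preliminaries

Throughout, we consider the unconstrained problem

$$\min_{\mathbb R^p_+} f(x):=(f_1(x),\dots,f_p(x)),\qquad x\in\mathbb R^n, \tag{1}$$

with continuously differentiable $f_i$. Put $s(x):=\sum_i\nabla f_i(x)$ and

$$\mathcal C(x):=\{d\mid\langle\nabla f_i(x),d\rangle\le0\ \ \forall i\},\qquad \mathcal D(x):=\Big\{\sum_i\lambda_i\nabla f_i(x)\ \Big|\ \lambda\ge0\Big\}.$$

These cones are polar to each other. We denote polars by $*$. For a set-valued mapping $F$, the set $\operatorname{Lim\,sup}_{x'\to x}F(x')$ consists of all limits of points $d^k\in F(x^k)$ with $x^k\to x$. The set $\operatorname{Lim\,inf}_{x'\to x}F(x')$ consists of all $d$ with $\operatorname{dist}(d,F(x'))\to0$. We allow $x'=x$ and put $\operatorname{dist}(d,\emptyset)=+\infty$.

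**Definition 2.1** (see Feng and Li 2018) A point $x^0$ is

- a *KKT point* if $\sum_i\lambda_i\nabla f_i(x^0)=0$ for some nonzero $\lambda\ge0$;
- an *SKKT point* if this holds with all $\lambda_i>0$, or equivalently $-s(x^0)\in\mathcal D(x^0)$;
- an *ASKKT point* if $\sum_i\lambda_i^k\nabla f_i(x^k)\to0$ for some $x^k\to x^0$ and $\lambda_i^k\ge1$, or equivalently $-s(x^0)\in\operatorname{Lim\,sup}_{x\to x^0}\mathcal D(x)$.

The *CCR* holds at $x^0$ if $\operatorname{Lim\,sup}_{x\to x^0}\mathcal D(x)\subset\mathcal D(x^0)$.

We use three known results.

**(F1)** If the values of $F$ are closed convex cones, then $\operatorname{Lim\,inf}F=(\operatorname{Lim\,sup}F^*)^*$ (Aubin and Frankowska 1990, Theorem 1.1.8).

**(F2)** Let $F$ be inner semicontinuous on an open subset of a Euclidean space, with nonempty closed convex values in $\mathbb R^n$. Then every point of its graph lies on a continuous selection (Michael 1956).

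**(F3)** First-order sentences over the real field can be decided in exponential space, and in polynomial space if the number of quantifier blocks is fixed (Renegar 1992).

In complexity statements, polynomials have fixed degree and are given by their rational coefficients, and $x^0$ is rational. NEXP is the class of languages accepted in nondeterministic time $2^{\mathrm{poly}}$. By (F3), the ASKKT condition can be decided in polynomial space.

## 3 Bounded and continuous descent fields

**Definition 3.1** A *descent field* on an open set $U$ is a map $d$ with $d(x)\in\mathcal C(x)$ for all $x\in U$. It is *improving at* $x$ if $\langle s(x),d(x)\rangle<0$. A point $x^0$ is a *stall point* if no continuous descent field defined near $x^0$ is improving at $x^0$.

Thus an improving direction decreases some objective and increases none, to first order. The next result gives the primal form of ASKKT. It also shows that the stall points form the smallest set on which a continuous descent field can fail to improve.

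**Proposition 3.1**

(i) *The point $x^0$ is not an ASKKT point if and only if there is a bounded descent field near $x^0$ with $\langle s,d\rangle\le-1$.*

(ii) *Every ASKKT point is a stall point, and every stall point is a KKT point.*

(iii) *Some continuous descent field on $\mathbb R^n$ is improving at every point that is not a stall point.*

*Proof* (i) Let $v(x)$ be the projection of $-s(x)$ onto $\mathcal C(x)$. Moreau's decomposition gives

$$\|v(x)\|=\min_{\lambda_i\ge1}\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|,\qquad\langle s(x),v(x)\rangle=-\|v(x)\|^2.$$

If ASKKT fails, then $\|v\|$ is bounded away from zero near $x^0$, and we take $d=v/\|v\|^2$. Conversely, a field as in (i) satisfies $\langle\sum_i\lambda_i\nabla f_i,d\rangle\le\langle s,d\rangle\le-1$ whenever all $\lambda_i\ge1$. Hence $\|v\|\ge1/\|d\|$.

(ii) A continuous descent field that improves at $x^0$ satisfies the conditions in (i), after scaling it and shrinking its domain. At a point that is not KKT, Gordan's theorem gives a direction that strictly decreases all objectives. This is a constant descent field nearby.

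(iii) The set $\Omega$ of non-stall points is open. A partition of unity gives a continuous descent field $d$ that improves everywhere on $\Omega$. Multiply it by $\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\}/(1+\|d(x)\|)$ and extend it by zero. □

**Example 3.1** (A stall point need not be ASKKT) On $\mathbb R^3$, let

$$f(w,y,t)=\big(-t,\ w(y+t),\ w(y-t)\big).$$

The field $(0,-\operatorname{sgn}w,1)$ shows that there is no ASKKT point. Any descent field satisfies $d_y\le-d_t$ at $(w,0,0)$ for $w>0$, and $d_y\ge d_t$ there for $w<0$. If it is continuous, then $d_t(0)\le0$. Since $s(0)=(0,0,-1)$, the origin is a stall point.

There is no such example with two quadratic objectives.

**Proposition 3.2** *If $p=2$ and both objectives have degree at most two, then every stall point is an ASKKT point.*

*Proof* Let $x^0$ be a stall point that is not SKKT. Since it is KKT, we may assume $\nabla f_2(x^0)=0$. Thus $\nabla f_2(x)=B(x-x^0)$ with $B$ symmetric. If $\nabla f_1(x^0)$ were not in the range of $B$, some $d\in\ker B$ would be a constant improving field. Hence $\nabla f_1(x^0)=-Bz$ for some $z$, and $x^k=x^0+z/k$, $\lambda^k=(1,k)$ verify ASKKT. □

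## 4 An iterated sequential condition

For a set-valued mapping $F$, put

$$F^{(0)}:=F,\qquad F^{(k+1)}(x):=\operatorname*{Lim\,inf}_{x'\to x}F^{(k)}(x').$$

If the values of $F$ are closed and convex, so are those of $F^{(k)}$, and they decrease with $k$. A continuous selection of $F$ on an open set is a selection of every $F^{(k)}$.

Finite stabilization of such refinements goes back to Glaeser (1958) and, for convex values, to Brown (1989). The next lemma is not new. We include a short proof with a crude count.

**Lemma 4.1** *Let $F$ be defined on an open subset of a Euclidean space, with closed convex, possibly empty, values in an $n$-dimensional affine space. Every $d\in F^{(3n+1)}(x)$ is the value at $x$ of a continuous selection of $F$ defined near $x$.*

*Proof* We use induction on $n$. The case $n=0$ is clear. Let $n\ge1$ and $k:=3n-1$. We first show that $F^{(k+1)}(x')=F^{(k)}(x')$ whenever $F^{(k)}(x')$ has more than one point.

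Take distinct $d^\pm\in F^{(k)}(x')$, with midpoint $\bar d$ and bisecting hyperplane $\Pi$. Choose closed balls $B^\pm$ around $d^\pm$ that miss $\Pi$. On an open neighborhood $V$ of $x'$, the values of $F^{(j)}$ meet both balls for all $j\le k-1$.

We claim that $F^{(j)}\cap\Pi\subset(F\cap\Pi)^{(j)}$ on $V$ for $j\le k-1$. Assume this for some $j<k-1$. Let $z\in F^{(j+1)}(x'')\cap\Pi$ with $x''\in V$, and let $x^l\to x''$. There are $z^l\in F^{(j)}(x^l)$ with $z^l\to z$. Join $z^l$ to a point of $F^{(j)}(x^l)$ in the ball on the other side of $\Pi$. These segments meet $\Pi$ at points that tend to $z$ and belong to $(F\cap\Pi)^{(j)}(x^l)$. This proves the claim.

Thus $\bar d\in(F\cap\Pi)^{(3n-2)}(x')$. By induction on $n$, it lies on a local continuous selection of $F$, so $\bar d\in F^{(k+1)}(x')$. Such midpoints are dense in $F^{(k)}(x')$, which gives the asserted equality.

Consequently, at every point, $F^{(k+1)}$ is either empty or equal to $F^{(k)}$. If $d\in F^{(k+2)}(x)$, then $F^{(k+1)}$ is nonempty near $x$. Hence $F^{(k)}$ is inner semicontinuous there, and (F2) applies. □

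Define

$$\mathcal D_0:=\mathcal D,\qquad\mathcal D_{k+1}(x):=\operatorname{cl\,conv}\operatorname*{Lim\,sup}_{x'\to x}\mathcal D_k(x').$$

**Theorem 4.1** *A point $x^0$ is a stall point of (1) if and only if $-s(x^0)\in\mathcal D_{3n+1}(x^0)$. For polynomial objectives, this can be decided in exponential space.*

*Proof* By (F1), $\mathcal D_k=(\mathcal C^{(k)})^*$. So the inclusion says that $\mathcal C^{(3n+1)}(x^0)$ contains no $d$ with $\langle s(x^0),d\rangle<0$. The equivalence follows from Lemma 4.1.

The relation $d\in\mathcal C^{(k+1)}(x)$ reads

$$\forall\varepsilon>0\ \exists\delta>0\ \forall x'\ \exists d':\quad\|x'-x\|^2<\delta\ \Rightarrow\ \big(\|d'-d\|^2<\varepsilon\ \text{ and }\ d'\in\mathcal C^{(k)}(x')\big).$$

It uses $\mathcal C^{(k)}$ only once. The resulting sentence has polynomial length, and (F3) applies. □

**Corollary 4.1** *If the CCR holds at every point of an open set $U$, then all stall points in $U$ are SKKT points. In any problem (1), the stall points that are not SKKT form a nowhere dense set.*

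*Proof* Under the first assumption, $\mathcal D_k=\mathcal D$ on $U$ for all $k$. For the second assertion, note that all subfamilies of the gradients have locally constant rank on some open dense set. The CCR holds on this set. Indeed, write a convergent sequence $v^k\in\mathcal D(x^k)$, along a subsequence, as nonnegative combinations of one linearly independent subfamily. That subfamily stays independent at the limit point, so the coefficients converge. □

## 5 A lower bound for continuous solutions of linear systems

This section proves the following result.

**Theorem 5.1** *Let $L\in\mathrm{NEXP}$. From a word $\omega$, one can compute in polynomial time a matrix $A(w)$, affine in $w\in\mathbb R^q$ with rational coefficients, and a rational vector $b$, such that the system*

$$A(w)\,y(w)=b \tag{2}$$

*has the following properties.*

(i) *It has a locally bounded solution on $\mathbb R^q$.*

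(ii) *If $\omega\in L$, it has no continuous solution on any neighborhood of $0$.*

(iii) *If $\omega\notin L$, it has a locally Lipschitz solution on $\mathbb R^q$.*

We store a tape in real numbers, as in Siegelmann and Sontag (1995), and bisect a computation, as in Savitch (1970). Alternations of real and Boolean choices of this kind were studied by Cucker and Briquel (2007). Our task is to express the alternation by a linear equation, using continuity to enforce the order of the choices.

Let $K:=[0,1]^3$. For a nonnegative polynomial $h$ on $\mathbb R^3\times\mathbb R^3$, define

$$H_0:=h,\qquad H_k(\alpha,\beta):=\min_{\gamma\in K}\big[H_{k-1}(\alpha,\gamma)+H_{k-1}(\gamma,\beta)\big]. \tag{3}$$

These functions are nonnegative and Lipschitz on $K\times K$. Moreover, $H_k(\alpha,\beta)=0$ exactly when there is a chain of $2^k$ steps in $K$ from $\alpha$ to $\beta$ with $h=0$ on every step.

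**Lemma 5.1** *For each $L\in\mathrm{NEXP}$ there is a fixed nonnegative rational polynomial $h$ with the following property. From $\omega$, one can compute in polynomial time rational points $\alpha_0,\beta_0\in K$ and an integer $N\ge1$, written in unary, such that $\omega\in L$ if and only if $H_N(\alpha_0,\beta_0)=0$.*

*Proof* Take a nondeterministic exponential-time Turing machine for $L$ that erases its tape before accepting. Simulate it by a machine with finitely many states and two stacks. Each stack is an infinite binary sequence with finitely many ones, blanks being coded by zeros. An instruction leads from a specified state to a specified state, and pushes or pops a specified bit on one stack. There is one accepting configuration. For a polynomially bounded $N$, it can be reached in at most $2^N$ steps exactly when $\omega\in L$.

Code the states by distinct rationals in $[0,1]$, and a stack $c_1c_2\ldots$ by $r=\sum_i2c_i3^{-i}$. Configurations become points of $K$. Pushing $c$ is the equation $3r'=2c+r$, and popping $c$ is $3r=2c+r'$. When $r$ is a code, the latter equation has a solution $r'\in[0,1]$ only if $c$ is the top bit.

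Each instruction is therefore a system of three affine equations in two successive configurations $(\alpha,\beta)$. Form the sum of their squared residuals. Let $h$ be the product of these sums over all instructions, multiplied by $\|\alpha-\beta\|^2$. If $\alpha$ is a code and $\beta\in K$, then $h(\alpha,\beta)=0$ exactly when $\beta=\alpha$ or $\beta$ codes a successor of $\alpha$. Let $\alpha_0$ and $\beta_0$ code the initial and accepting configurations. □

Now fix any nonnegative polynomial $h$, points $\alpha_0,\beta_0\in K$ and $N\ge1$. Put $m:=4N$ and introduce parameters

$$\zeta=(\zeta_1,\dots,\zeta_m)=(\gamma_1,\xi_1,\dots,\gamma_N,\xi_N),\qquad\gamma_k\in K,\quad\xi_k\in[0,1].$$

Define

$$\alpha_k:=(1-\xi_k)\alpha_{k-1}+\xi_k\gamma_k,\qquad\beta_k:=(1-\xi_k)\gamma_k+\xi_k\beta_{k-1}. \tag{4}$$

Thus $\gamma_k$ is a proposed midpoint of the current chain, and $\xi_k=0$ or $1$ selects its first or second half.

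We also start with a mass $a_0:=1$. At stage $k$, an unknown amount $e_k$ goes to the first half and the rest goes to the second:

$$a_k:=(1-\xi_k)e_k+\xi_k(a_{k-1}-e_k).$$

Consider the following linear equation in $e_1,\dots,e_N,\sigma_0,\dots,\sigma_N$, whose left side equals $a_N$:

$$\prod_{j=1}^N\xi_j+\sum_{k=1}^N(1-2\xi_k)\Big(\prod_{j>k}\xi_j\Big)e_k=h(\alpha_N,\beta_N)\,\sigma_0+\sum_{k=1}^N\xi_k(1-\xi_k)\,\sigma_k. \tag{5}$$

For Boolean $\xi$, it says that no mass may end on a step with $h=0$.

It remains to force $e_k$ to be chosen before $\xi_k$. Let $w=(u_1,v_1,\dots,u_m,v_m)\in\mathbb R^{2m}$, and put $\rho_j:=u_j^2+v_j^2$ and $\pi_l:=\rho_1\cdots\rho_l$. Substitute

$$\zeta_j=\frac{u_j^2}{\rho_j},\qquad e_k=\frac{E_k}{\pi_{4k-1}},\qquad\sigma_k=\frac{S_k}{\pi_m}. \tag{6}$$

The coefficients of (5) have degree at most $\kappa:=\max\{2,\deg h\}$ in each $\zeta_j$. Multiplying by $\pi_m^{\kappa+2}$ gives an equation

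$$Q_0(w)+\sum_{i=1}^{2N+1}Q_i(w)z_i=0,\qquad z=(E_1,\dots,E_N,S_0,\dots,S_N), \tag{7}$$

in which every $Q_i$ is a polynomial divisible by $\pi_m$. It is equivalent to (5) where $\pi_m\ne0$, and holds trivially where $\pi_m=0$.

**Lemma 5.2** *For each $k\in\{1,\dots,N\}$, equation (7) has a solution $z^{[k]}$ on $\mathbb R^{2m}$ that is continuous on $\{\pi_{4k}\ne0\}$ and satisfies $\|z^{[k]}\|\le\pi_{4k-1}+2\pi_m$.*

*Proof* Equation (5) is solved by $e_k=\xi_1\cdots\xi_k$ and $\sigma_k=2\prod_{j\ne k}\xi_j$, with all other unknowns zero. Set $E_k=\pi_{4k-1}e_k$ where $\pi_{4k}\ne0$, and $S_k=\pi_m\sigma_k$ where $\pi_m\neq0$. Extend both by zero. □

**Lemma 5.3** *If $H_N(\alpha_0,\beta_0)=0$, then (7) has no continuous solution near $0$.*

*Proof* For $\xi\in\{0,1\}^N$, choose $\gamma_k$ successively as a minimizer in the definition of $H_{N-k+1}(\alpha_{k-1},\beta_{k-1})$, making the choice depend only on $\xi_1,\dots,\xi_{k-1}$. By induction, $H_{N-k}(\alpha_k,\beta_k)=0$ for all $k$. Hence the right side of (5) vanishes at the resulting point $\zeta(\xi)$.

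Suppose that $z$ is a continuous solution near $0$. Take $\tau_0>0$ such that the compact set $W:=\{w\mid\rho_j\le\tau_0^2\ \forall j\}$ lies in its domain. We will choose $\tau_0\ge\tau_1\ge\dots\ge\tau_N>0$ and define $w(\xi)\in W$ by

$$(u_j,v_j)=\tau_{\lfloor j/4\rfloor}\Big(\sqrt{\zeta_j(\xi)},\ \sqrt{1-\zeta_j(\xi)}\Big).$$

At all these points, $\pi_{4k-1}$ has a common value $\bar\pi_k>0$ that depends only on $\tau_0,\dots,\tau_{k-1}$.

Once those radii are fixed, uniform continuity on $W$ lets us choose $\tau_k$ so small that

$$|E_k(w)-E_k(w')|\le2^{-N}\bar\pi_k$$

whenever $w,w'\in W$ have the same first $4k-1$ pairs and all their later pairs have norm at most $\tau_k$. The numbers $e_k(\xi):=E_k(w(\xi))/\bar\pi_k$ then satisfy $|e_k(\xi)-e_k(\xi')|\le2^{-N}$ whenever $\xi$ and $\xi'$ agree in their first $k-1$ entries.

Summing (5) over all $\xi\in\{0,1\}^N$, we obtain

$$0=1+\sum_{k=1}^N\ \sum_{\theta\in\{0,1\}^{k-1}}\big[e_k(\theta,0,1,\dots,1)-e_k(\theta,1,1,\dots,1)\big]\ge1-(2^N-1)2^{-N}>0,$$

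a contradiction. □

**Lemma 5.4** *If $H_N(\alpha_0,\beta_0)>0$, then (7) has a locally Lipschitz solution on $\mathbb R^{2m}$.*

*Proof* Put $\delta_k:=3^{-k}H_N(\alpha_0,\beta_0)/2$. We first consider Boolean $\xi$. For each $(\xi_1,\dots,\xi_{k-1})$, we construct $e_k$ as a Lipschitz function of $\gamma_1,\dots,\gamma_k$ such that

$$H_{N-k}(\alpha_k,\beta_k)\le\delta_k\quad\Longrightarrow\quad a_k=0. \tag{8}$$

For $k=0$ this is vacuous. Given (8) for $k-1$, write $r_+:=\max\{r,0\}$ and set

$$G_0:=\big(H_{N-k}(\alpha_{k-1},\gamma_k)-\delta_k\big)_+,\qquad G_1:=\big(H_{N-k}(\gamma_k,\beta_{k-1})-\delta_k\big)_+,$$

$$e_k:=\frac{a_{k-1}G_0}{\max\{G_0+G_1,\delta_k\}}.$$

If $a_{k-1}\ne0$, then $H_{N-k+1}(\alpha_{k-1},\beta_{k-1})>3\delta_k$, so (3) gives $G_0+G_1>\delta_k$. In all cases, therefore,

$$a_k=\frac{a_{k-1}G_{\xi_k}}{\max\{G_0+G_1,\delta_k\}},$$

which proves (8). The function $\sigma_0:=a_N/\max\{h(\alpha_N,\beta_N),\delta_N\}$ is Lipschitz in $\gamma=(\gamma_1,\dots,\gamma_N)$. By (8), it satisfies $a_N=h(\alpha_N,\beta_N)\sigma_0$.

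Next, extend $e_k$ multilinearly in $\xi_1,\dots,\xi_{k-1}$, and extend $\sigma_0$ multilinearly in all of $\xi$. Then $a_N-h(\alpha_N,\beta_N)\sigma_0$ is a polynomial in $\xi$ that vanishes on $\{0,1\}^N$ and has coefficients Lipschitz in $\gamma$. Divide it successively by $\xi_k(1-\xi_k)$ for $k=1,\dots,N$. The remainder is multilinear and vanishes on $\{0,1\}^N$, so it is zero. The quotients $\sigma_k$ are Lipschitz, because their coefficients are integer combinations of the original ones. We have solved (5) on $[0,1]^m$ by Lipschitz functions, with $e_k$ depending only on $\zeta_1,\dots,\zeta_{4k-1}$.

Finally, define $E_k$ and $S_k$ by (6). Each has the form $\pi_l\,g(\zeta_1,\dots,\zeta_l)$ with $g$ bounded and Lipschitz, and we extend it by zero where $\pi_l=0$. For two nonzero pairs $(u,v)$ and $(u',v')$, with corresponding values $\rho,\zeta$ and $\rho',\zeta'$, we have

$$\rho'|\zeta-\zeta'|\le|\rho-\rho'|+|u^2-u'^2|.$$

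It follows that $\pi_lg$ is Lipschitz in each pair $(u_j,v_j)$, uniformly on bounded sets. When one of the two pairs is zero, boundedness of $g$ gives the same conclusion. Thus $z$ is locally Lipschitz, and it solves (7). □

*Proof of Theorem 5.1* Take $h,\alpha_0,\beta_0,N$ from Lemma 5.1. Lemmas 5.2–5.4 give (i)–(iii) for equation (7). It remains to make its coefficients affine.

By (4), each coordinate of $\alpha_N$ and $\beta_N$ is a sum of $N+1$ terms. Each term is a rational multiple of a product of factors $\zeta_j$ or $1-\zeta_j$ with distinct indices. Since $h$ is fixed, we can write each $Q_i$, in polynomial time, as a rational combination of polynomially many products of $O(N)$ factors $u_j$, $v_j$ and $\rho_j$.

Introduce an unknown $z_0$ with the equation $z_0=1$, and replace $Q_0$ by $Q_0z_0$. Build each product times $z_i$ one factor at a time, using new unknowns. Multiplication of an unknown $y$ by $u_j$ is the equation $y'=u_jy$, and likewise for $v_j$. Multiplication by $\rho_j$ is given by

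$$y'=u_jy,\qquad y''=v_jy,\qquad y'''=u_jy'+v_jy''.$$

Equation (7) becomes a linear relation with constant coefficients among these unknowns. The whole system has the form (2) and polynomial size.

Every new unknown is forced to equal a polynomial in $w$ times some $z_i$. So the solutions of (2) and (7) correspond, and the correspondence preserves local boundedness, continuity and the local Lipschitz property. □

## 6 Hardness of recognizing stall points

We can now prove the main result.

**Theorem 6.1** *Let $L\in\mathrm{NEXP}$. From a word $\omega$, one can compute in polynomial time a problem (1) of either of the following kinds:*

(a) *there are two objectives, one linear and one of degree at most three, and there is no ASKKT point;*

(b) *all objectives have degree at most two, the origin is not an ASKKT point, and the CCR holds at the origin.*

*In both cases, the origin is a stall point if $\omega\in L$. If $\omega\notin L$, some Lipschitz descent field defined near the origin is improving there.*

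*Proof* Take the system (2). Let $\hat y(w)$ be a locally bounded solution, chosen locally Lipschitz if $\omega\notin L$.

(a) Let $x=(w,\eta,y,t)$, where $\eta$ has one entry for each row of $A$, and set

$$f_1(x):=-t,\qquad f_2(x):=\langle\eta,\,A(w)y-tb\rangle. \tag{9}$$

The field $\hat d:=(0,0,\hat y(w),1)$ satisfies $\langle\nabla f_1,\hat d\rangle=-1$ and $\langle\nabla f_2,\hat d\rangle=0$ everywhere. By Proposition 3.1, there is no ASKKT point. If $\omega\notin L$, then $\hat d$ is the required Lipschitz field.

Conversely, let $d$ be a continuous descent field that improves at the origin. Since $\nabla f_2(0)=0$, we have $d_t(0)>0$. At $(w,\eta,0,0)$, the descent inequality for $f_2$ reads

$$\langle\eta,\,A(w)d_y-d_tb\rangle\le0.$$

Divide by $\|\eta\|$ and let $\eta\to0$ along each coordinate half-axis. Continuity gives $A(w)d_y=d_tb$ at $(w,0,0,0)$. Thus $d_y/d_t$ is a continuous solution of (2) near $0$, and $\omega\notin L$.

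(b) Let $x=(w,\varepsilon,y,t,t_1,t_2)$. Take as objectives $-t$ and, for both signs and all indices,

$$\pm w_j,\quad\pm\varepsilon,\quad\pm(t_1-\varepsilon t),\quad\pm(t_2-\varepsilon t_1),\quad\pm\big(A(w)y-\varepsilon t_2b\big)_i,\quad\pm y_l-t_2.$$

The cone $\mathcal C(x)$ is described by

$$d_w=0,\quad d_\varepsilon=0,\quad d_t\ge0,\quad d_{t_1}=\varepsilon d_t,\quad d_{t_2}=\varepsilon^2d_t,\quad A(w)d_y=\varepsilon^3d_tb,\quad\|d_y\|_\infty\le\varepsilon^2d_t.$$

In particular, $\mathcal C(0)$ is the ray spanned by $\bar d:=(0,0,0,1,0,0)$.

Near the origin, $|\varepsilon|\,\|\hat y(w)\|_\infty\le1$. Hence

$$\hat d(x):=(0,0,\varepsilon^3\hat y(w),1,\varepsilon,\varepsilon^2)$$

is a bounded descent field there, with $\langle s,\hat d\rangle\le-1$. So the origin is not ASKKT. If $\omega\notin L$, this field is Lipschitz.

We also have $\hat d(x)\to\bar d$ as $x\to0$. If $x^k\to0$ and $v^k\in\mathcal D(x^k)$ converge to $v$, then $\langle v,\bar d\rangle=\lim\langle v^k,\hat d(x^k)\rangle\le0$. Thus $v\in\mathcal C(0)^*=\mathcal D(0)$, which proves the CCR.

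Finally, a continuous descent field that improves at the origin has $d_t>0$ nearby. Fix a small $\varepsilon\ne0$ and set $y,t,t_1,t_2$ to zero. Then $d_y/(\varepsilon^3d_t)$ is a continuous solution of (2) near $w=0$, so $\omega\notin L$. □

By Proposition 3.2, the degree in (a) cannot be lowered. Part (b) shows that Theorem 4.2 of Feng and Li (2018), which derives SKKT from ASKKT and the CCR at a single point, does not extend to stall points.

Part (b) also applies to finite steps. In that problem, a map $T$ with $f(T(x))\le f(x)$ must preserve $(w,\varepsilon)$, and the objectives are affine in the remaining variables. Therefore $f\circ T\le f$ holds exactly when $T(x)-x$ is a descent field. A continuous map $T$ near the origin with $f\circ T\le f$ and $f(T(0))\ne f(0)$ exists if and only if $\omega\notin L$.

**Corollary 6.1** *For each of the classes (a) and (b), deciding whether the origin is a stall point is NEXP-hard. In particular, there is $c>0$ such that no deterministic algorithm decides it in time $O(2^{\ell^c})$, where $\ell$ is the input length.*

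*Proof* The first assertion follows from Theorem 6.1. For the second, the time hierarchy theorem gives a language $L\in\mathrm{EXP}$ that cannot be decided in time $O(2^{|\omega|})$. The reduction from $L$ increases the length only polynomially. □

Consequently, consider any rule that assigns a continuous descent field to each problem in one of these classes, and suppose that improvement at the origin can be tested in polynomial time. On some problem, the rule fails to improve at the origin although a Lipschitz descent field does.

The same construction shows that no fixed number of limits suffices in Theorem 4.1. Klartag and Zobin (2007) proved a lower bound of this type for the refinements in Whitney's extension problem.

**Theorem 6.2** *For every $N\ge1$, there is a problem of kind (a) in $O(N^2)$ variables such that the origin is a stall point but $-s(0)\notin\mathcal D_N(0)$.*

*Proof* Carry out the construction with $h=0$. Equation (7) then involves $O(N)$ products of $O(N)$ factors, so (9) has $O(N^2)$ variables. By Lemma 5.3 and the proof of Theorem 6.1, the origin is a stall point.

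Let $F(w)$ be the solution set of (7). Let $i(w)$ be the least $j$ with $\rho_j=0$, or $\infty$ if there is none. We claim that, for $0\le j\le N$,

$$i(w)<4(N-j+1)\quad\Longrightarrow\quad0\in F^{(j)}(w).$$

For $j=0$, this holds because (7) is trivial where $\pi_m=0$. Assume it for some $j<N$, put $k:=N-j$, and let $i(w)<4k$. Consider points $w'\to w$.

If $i(w')<4(k+1)$, then $0\in F^{(j)}(w')$. Otherwise, $z^{[k]}$ is a continuous selection of $F$ near $w'$, so $z^{[k]}(w')\in F^{(j)}(w')$. Its norm is at most $\pi_{4k-1}(w')+2\pi_m(w')$, which tends to zero. Hence $0\in F^{(j+1)}(w)$, and the claim follows. In particular, $0\in F^{(N)}(0)$.

Let $y(w,z)$ be the polynomial map that turns solutions of (7) into solutions of (2). The map $z\mapsto(0,0,y(w,z),1)$ sends $F(w)$ into $\mathcal C(x)$ for every $x$ with first block $w$. By continuity and induction, it sends $F^{(j)}(w)$ into $\mathcal C^{(j)}(x)$. Thus $\mathcal C^{(N)}(0)$ contains a direction $d$ with $\langle s(0),d\rangle=-1$, and so $-s(0)\notin\mathcal D_N(0)$. □

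## 7 Concluding remarks

For unconstrained problems, the ASKKT condition is the exact obstruction to uniform improvement by bounded descent fields (Proposition 3.1). It cannot play this role for continuous fields. The condition that does can require an unbounded number of nested limits (Theorems 4.1 and 6.2), and it is NEXP-hard to check even for one linear and one cubic objective (Theorem 6.1).

These are worst-case statements about exact data. They do not restrict nonmonotone methods or methods with discontinuous directions. They also do not say that typical trajectories are trapped, since the additional stall points are nowhere dense (Corollary 4.1).

Three questions remain open: the exact complexity between NEXP and EXPSPACE, the worst-case number of limits between order $\sqrt n$ and order $n$, and the complexity for a fixed number $p\ge3$ of quadratic objectives.
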